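\documentclass[11pt]{article}
\usepackage[left=2cm, right=2cm, top=2cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A First-Order Proof that Optimal Layer Pruning is Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Guenter and Sideris on concurrent training and layer pruning: at every local minimum of their variational objective, each layer is kept with probability either $0$ or $1$. Multilinearity of the objective shows only that some minimizer has this property. To reach all local minimizers, the original argument uses the first- and second-order Karush--Kuhn--Tucker conditions and a minor of the Hessian. Our proof sets one gradient to zero at two points and subtracts. It needs no multipliers and no second derivatives, and it shows that a surviving layer lowers the cost by strictly more than its penalty. We also prove that, for arbitrary activation functions such as the ReLU, the conclusion holds for all global minimizers, and for all local minimizers once countably many values of the pruning hyper-parameter are excluded.
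\end{abstract}

\section{Introduction}
The depth of a neural network determines how much of its computation must be done sequentially, so it is useful to discard unneeded layers while the network is still being trained. Guenter and Sideris \cite{GS} do this by multiplying each residual block by a Bernoulli random variable, or gate, whose parameter $\theta^l\in[0,1]$ is learned together with the weights. A fractional $\theta^l$ would leave the fate of the block undecided. Their main result \cite[Theorem~3.1 and Section~3.2]{GS} is that this never happens at a solution: every local minimizer of the training objective describes a deterministic network.

\paragraph{Review of existing proofs and related ideas:}
In \cite{GS}, the result is established in two parts. The first observes that the objective is affine in each $\theta^l$, so that a fractional parameter at a minimum can be rounded without changing the value. This is a classical argument in $0$--$1$ optimization \cite{Rosenberg}. Equivalent reformulations of $\ell_0$-regularized learning appear in \cite{Yin,Barth}, and in \cite{GS2} multilinearity is used again to treat unit and layer gates together. Rounding is short, but it does not exclude fractional minimizers, and an example in Section~\ref{sec:characterization} shows that multilinearity alone cannot do so.

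The second part, \cite[Section~3.2]{GS}, excludes them, and it is the only earlier proof of the full statement that we know. It introduces a Lagrangian with two multipliers, writes down the Karush--Kuhn--Tucker (KKT) conditions, computes the Hessian, and finds a negative $2\times2$ principal minor that violates the second-order necessary condition. This requires second derivatives, although the activation functions in \cite{GS} are only assumed to be continuously differentiable.

In \cite{LvB}, Laurent and von Brecht avoid Hessians in the study of deep linear networks by noting that a point close to a local minimizer, and with the same value, is again a local minimizer and hence stationary; see also \cite{KHK}. We borrow this device. The decomposition of the objective to which we apply it, equation \eqref{eq:block} below, is from \cite{GS}.

\paragraph{Overview of the Proposed Proof}
We show that the slope of the objective in $\theta^l$ cannot vanish at a local minimum. If it did, the same weights would be stationary for two different values of $\theta^l$. Weight decay would then force the output weights of the block to be zero, and for such a block the slope equals the pruning penalty, which is positive. This argument has three consequences:
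\begin{enumerate}
\item It proves the full theorem using only the fact that a gradient vanishes at an unconstrained minimum. One derivative of the activation functions suffices.
\item It gives the optimality conditions of \cite{GS} for pruned and surviving layers without multipliers, and makes the inequality for surviving layers strict.
\item With small changes it applies to nonsmooth activation functions, which the Hessian argument does not cover.
\end{enumerate}
The theorems of \cite[Section~5]{GS} on the behavior of the training algorithm are separate statements and are not reproved here.

Section~\ref{sec:formulation} sets up the optimization problem. Section~\ref{sec:main} contains the proof and the optimality conditions. Section~\ref{sec:nonsmooth}, which is not needed for the main theorem, treats nonsmooth activation functions, and Section~\ref{sec:conclusions} closes with a summary.

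\paragraph{Notation:}
Blocks are indexed by a superscript $l=1,\dots,m$. We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm and $\E$ for expectation. Local minimizers need not be strict, and neighborhoods are taken relative to the feasible set.

\section{Problem Formulation}\label{sec:formulation}
\subsection{Network Architecture and Training Objective}
The network of \cite{GS} maps an input $z^1=x$ to an output $\hat y$ through
\begin{align}\label{eq:net}
\begin{split}
z^{l+1}&=\xi^l\left(W_2^l\,a^l(W_1^lz^l+b_1^l)+b_2^l\right)+W_3^lz^l,\qquad l=1,\dots,m,\\
\hat y&=a^{m+1}(W^{m+1}z^{m+1}+b^{m+1}).
\end{split}
\end{align}
The vector $W$ collects all weights and biases. The gates $\Xi=(\xi^1,\dots,\xi^m)$ are independent Bernoulli variables with parameters $\Theta=(\theta^1,\dots,\theta^m)\in[0,1]^m$. The network is \emph{deterministic} if $\Theta\in\{0,1\}^m$.

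Let $\ell(W,\Xi)$ be the negative log-likelihood of a fixed finite dataset. Up to an additive constant, it is half the sum of squared errors for regression with a linear output, and the cross-entropy for classification with a softmax output. In both cases $\ell$ is finite, is bounded below, and depends on $(W,\Xi)$ only through the outputs of the network. With a Gaussian prior on the weights and the flattening hyper-prior of \cite{GS0} with parameter $0<\gamma<1$, the problem studied in \cite{GS} is
\begin{align}\label{eq:obj}
\min_{W,\ \Theta\in[0,1]^m} L(W,\Theta),\qquad
L(W,\Theta)=\E\big[\ell(W,\Xi)\big]+\frac{\lambda}{2}\norm{W}^2+c\norm{\Theta}_1,
\end{align}
where $\lambda>0$ and $c=-\log\gamma>0$.

\subsection{Dependence of the Objective on One Block}
Fix a block $l$. Write $\theta=\theta^l$, let $w$ be the vector of entries of $W_2^l$ and $b_2^l$, and hold all other variables fixed. For $j=0,1$, let $C_j$ be the expectation of $\ell$ over the other gates when $\xi^l$ is set to $j$. In \eqref{eq:net}, $w$ and $\xi^l$ occur only through their product $\xi^lw$. Hence $C_0$ does not depend on $w$, and $C_1(0)=C_0$. Since $\E[\ell]=C_0+\theta\,(C_1(w)-C_0)$, the function $A(w)=C_1(w)-C_0+c$ satisfies
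\begin{align}\label{eq:block}
L(w,\theta)=L(0,0)+\theta A(w)+\frac{\lambda}{2}\norm{w}^2,\qquad A(0)=c>0.
\end{align}
Thus $A(w)$ is the slope of $L$ in $\theta$. It is differentiable in $w$ whenever the activation functions are differentiable.

\section{Main Results}\label{sec:main}
\subsection{Characterization of the Minimizers}\label{sec:characterization}
The following statement contains Theorem~3.1 of \cite{GS} together with its strengthening in \cite[Section~3.2]{GS}.

\begin{theorem}\label{thm:main}
Let the activation functions of the network \eqref{eq:net} be differentiable. Then every local minimizer of \eqref{eq:obj} has $A(w)\neq0$ and $\theta\in\{0,1\}$ in every block. In particular, every optimal network is deterministic.
\end{theorem}
\begin{proof}
Fix a local minimizer and a block, so that $(w,\theta)$ minimizes \eqref{eq:block} on an open neighborhood $U$. Suppose that $A(w)=0$, and choose $\theta'\neq\theta$ with $(w,\theta')\in U$. By \eqref{eq:block} the two points have the same value, so both minimize $L$ on $U$. As $w$ is unconstrained, the gradient in $w$ vanishes at both:
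\begin{align*}
\theta\,\nabla A(w)+\lambda w=0,\qquad \theta'\,\nabla A(w)+\lambda w=0.
\end{align*}
Subtracting gives $\nabla A(w)=0$, hence $w=0$, and so $A(w)=c>0$, a contradiction. Therefore $L$ is affine in $\theta$ with nonzero slope, and its local minimum over $[0,1]$ is at an endpoint.
\end{proof}

Minimizers exist, because $L$ is continuous and tends to infinity with $\norm{W}$, uniformly in $\Theta$. If one minimizes over $\Theta$ alone, for arbitrary fixed weights, the minimal value is also attained at a vertex. This is the familiar averaging identity: $\E[\xi^l]=\theta^l$ gives $L(W,\Theta)=\E[L(W,\Xi)]\geq\min_{I\in\{0,1\}^m}L(W,I)$.

The averaging identity holds also for $\lambda=0$, but Theorem~\ref{thm:main} does not. Take one block, scalar weights, $a^1(z)=z^2$, $\lambda=0$, $c=3$, and regression data with inputs $(-1,0,1)$ and targets $(1,-2,1)$. With the gate off the network is affine in $x$. The target vector is orthogonal to $(1,1,1)$ and $(-1,0,1)$, so $C_0\geq\frac12(1+4+1)=3$ and
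\begin{align*}
L=\theta\,(C_1+3)+(1-\theta)\,C_0\geq3.
\end{align*}
Weights realizing $\hat y=\xi\,(3x^2-2)$ give $C_1=0$ and $C_0=3$, so they are globally optimal for \emph{every} $\theta\in[0,1]$. Thus the theorem says more than rounding does, and any proof of it must use the weight decay.

\subsection{Optimality Conditions}\label{sec:conditions}
We now read off the conditions of \cite[Section~3.2]{GS} for a point $(w^\star,\theta^\star)$ of the one-block problem \eqref{eq:block}. The necessary conditions apply to every block of a local minimizer of \eqref{eq:obj}.

\paragraph{Case 1, $0<\theta^\star<1$:}
By Theorem~\ref{thm:main}, the point is not a local minimizer. The convergence analysis in \cite{GS} also uses that a stationary point of this kind is a strict saddle when $L$ is twice continuously differentiable. For completeness, we restate the reason found there. Stationarity gives $A(w^\star)=0$, hence $w^\star\neq0$ and $\nabla A(w^\star)=-\lambda w^\star/\theta^\star\neq0$. The row of the Hessian belonging to $\theta$ is then nonzero but has a zero diagonal entry, so the Hessian is indefinite.

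\paragraph{Case 2, $\theta^\star=0$:}
The point is a local minimizer if and only if $w^\star=0$. Necessity follows from $L(w,0)=L(0,0)+\frac\lambda2\norm{w}^2$. Conversely, $A(w)>0$ for small $w$, so \eqref{eq:block} gives $L(w,\theta)>L(0,0)$ for all such $w$ unless $(w,\theta)=(0,0)$. The pruned state is therefore a strict local minimizer of the one-block problem, whatever the values of the other variables.

\paragraph{Case 3, $\theta^\star=1$:}
The point is a local minimizer if and only if
\begin{align}\label{eq:survive}
C_0-C_1(w^\star)>-\log\gamma\qquad\text{and}\qquad
w^\star\text{ locally minimizes }C_1(w)+\frac\lambda2\norm{w}^2.
\end{align}
Indeed, at a local minimizer the slope $A(w^\star)$ is nonpositive, and it is nonzero by the proof of Theorem~\ref{thm:main}. This is the first condition, and the second is local minimality of $L(\cdot,1)$. Conversely, \eqref{eq:survive} gives $A(w)<0$ near $w^\star$, so that $L(w,\theta)\geq L(w,1)\geq L(w^\star,1)$ for $w$ near $w^\star$.

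The second condition in \eqref{eq:survive} implies $\nabla C_1(w^\star)+\lambda w^\star=0$ and, if $C_1$ is twice differentiable, $\nabla^2C_1(w^\star)+\lambda I\succeq0$. We thus recover conditions O1--O3 of \cite{GS}, with a strict inequality in O2.

\section{Extension to Nonsmooth Activation Functions}\label{sec:nonsmooth}
Identity \eqref{eq:block} holds for any activation functions. Differentiability served only to rule out $A(w)=0$, and the next theorem gives two other ways of doing so. Part (b) applies the trade-off invariance principle \cite{FKS} on small balls; we include its short proof through the concave value function (cf.\ \cite{IT}). Generic linear terms were used earlier for purely multilinear objectives in \cite{Vidyasagar}.

\begin{theorem}\label{thm:nonsmooth}
Let the hidden activation functions of the network \eqref{eq:net} be arbitrary, and fix the dataset.
\begin{enumerate}
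\item[(a)] For all $\lambda>0$ and $c>0$, every global minimizer of \eqref{eq:obj} is deterministic.
\item[(b)] For each $\lambda\geq0$ there is a countable set $S$ such that, for all $c\in(0,\infty)\setminus S$, every local minimizer of \eqref{eq:obj} is deterministic.
\end{enumerate}
\end{theorem}
\begin{proof}
As before, it suffices to exclude $A(w)=0$ in each block.

(a) If $A(w)=0$, then $L(w,\theta)\leq L(0,0)$ and \eqref{eq:block} give $w=0$. Hence $A(w)=c>0$, a contradiction.

(b) Write $L_t$ for the objective with $c$ replaced by $t$. For each open ball $B$ in $(W,\Theta)$-space that has rational center and radius and meets the feasible set, let $v_B(t)$ be the infimum of $L_t$ over the feasible points of $B$. It is finite because $\ell$ is bounded below, and concave because $L_t$ is affine in $t$. Hence it is differentiable outside a countable set. Let $S$ be the union of these countably many sets.

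Let $c\notin S$, and let $(W,\Theta)$ be a local minimizer of $L_c$. It attains $v_B(c)$ for some such ball $B$ containing it. If $A(w)=0$ in some block, a small feasible change of that block's $\theta$ gives a second point $(W,\Theta')\in B$ attaining $v_B(c)$. The affine functions $t\mapsto L_t(W,\Theta)$ and $t\mapsto L_t(W,\Theta')$ lie above $v_B$ and touch it at $c$, so both have slope $v_B'(c)$. But their slopes are $\norm{\Theta}_1\neq\norm{\Theta'}_1$, a contradiction.
\end{proof}

The example of Section~\ref{sec:characterization} shows that $S$ can be nonempty when $\lambda=0$.

\section{Conclusions}\label{sec:conclusions}
We have given a first-order proof that every local minimizer of the layer pruning objective of \cite{GS} is a deterministic network. The reason is that, under weight decay, nonzero output weights can be stationary for at most one value of their gate parameter, whereas a fractional minimum would make them stationary for an interval of values. This observation replaces the Lagrangian and Hessian analysis and works under the smoothness originally assumed. Short variants of it cover nonsmooth networks, for global minimizers at every value of the pruning hyper-parameter and for local minimizers at all but countably many values.

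\end{document}
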